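# How large must the trunk net be? Sharp complexity of DeepONet and its separation from HyperDeepONet

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned operator is evaluated at many query points, so the size of the network that receives the query matters on limited hardware. Lee, Cho, and Hwang gave a conditional lower bound $\Omega(\epsilon^{-d/r})$ for the trunk net of DeepONet, where $r$ is the smoothness and $d$ is the query dimension. We determine the exact order. With $m$ sensors and a ReLU or other spline activation, the smallest fully connected trunk has $\Theta(\epsilon^{-\alpha/r})$ parameters, where
$$\alpha=\min\{\kappa d,\ \max\{2m,\ (m+d)/2\}\}.$$
Here $\kappa=2$ if the last trunk layer is affine and $\kappa=1$ if it is activated. For $m\ge d$, the lower bound holds for every continuous activation, and for affine trunks it is the square of the earlier bound. We also find the exact orders for NOMAD, Shift-DeepONet, and HyperDeepONet. For all $m$ and $d$, the target network of HyperDeepONet is smaller than those of the other models by a power of $\epsilon$.

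## 1 Introduction

Operator learning replaces an expensive solver by a network that maps an input function to an output function. DeepONet (Lu et al., 2021) pairs a branch net, which reads $m$ sensor values, with a trunk net, which reads a query point in $\mathbb R^d$. The branch net runs once per input function, while the trunk net runs once per query.

Lee et al. (2023) introduced HyperDeepONet, in which a hypernetwork generates every parameter of the network that reads the query. Their main result, Theorem 2, states that a DeepONet trunk needs $\Omega(\epsilon^{-d/r})$ parameters on a Sobolev ball. It assumes a bounded smooth universal activation and a Sobolev bound on the branch net. It also assumes that no nonconstant member of the ball is a neural network.

Two difficulties remain. The last assumption fails for every nonconstant $C^r$ activation, because a small multiple of one neuron lies in the ball. Moreover, their upper bound for HyperDeepONet is $O(\epsilon^{-d/r})$, so the two bounds do not separate the models.

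This study resolves both difficulties, with the same function class and the same parameter count. The contributions are as follows.

- We find the optimal trunk size for all $m,d,r$, up to a constant factor (Theorem 1). The lower bounds allow arbitrary branch functions and hold even for the mean absolute error. In the fully connected class defined by Lee et al., the exponent $d/r$ improves whenever $d<2m$, and it doubles when $d\le m$. For $d>2m$, deep trunks smaller than $\epsilon^{-d/r}$ exist.
- We treat smooth sigmoids, limited depth, and the combined size of branch and trunk (Theorems 2–4).
- We find the optimal sizes of the nonlinear variants and obtain a polynomial separation in favor of HyperDeepONet (Theorem 5 and Table 1).

## 2 Related work

Lanthaler et al. (2022) bounded the error of DeepONet from below through its number of basis functions. Lanthaler et al. (2023) separated linear from nonlinear reconstruction for particular PDEs with discontinuities. Mukherjee and Roy (2024) related the number of basis functions to the sample size. Lanthaler and Stuart (2023) proved exponential lower bounds for infinite-dimensional inputs. Liu and Shen (2026) obtained matching parameter bounds at fixed depth for Hölder maps with finite-dimensional factors. These results do not determine the trunk size considered here.

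Classical bilinear approximation shows that the rank needed for a smooth kernel has order $\epsilon^{-\min(m,d)/r}$; see the account of Temlyakov's work in Dũng et al. (2018), and Griebel and Harbrecht (2019). Theorem 1(a) combines this known rank bound with a count of the last layer. The other lower bounds and the matching constructions go beyond rank.

Bit extraction (Bartlett et al., 1998) gives the optimal size $\epsilon^{-d/(2r)}$ for a single deep ReLU network (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Siegel, 2023). We use it together with the coding of Taylor coefficients along a path, due to Kolmogorov and Tikhomirov (1959) and adapted to networks by Yarotsky and Zhevnerchuk. Our counting arguments build on Warren (1968), Goldberg and Jerrum (1995), and Bartlett et al. (2019).

Galanti and Wolf (2020) compared hypernetworks with embedding methods under norm and uniqueness assumptions. Zhang (2026) found the sharp trade-off between latent dimension and network size for affine weight generators and Hölder smoothness at most one. Our NOMAD bound uses a similar balance. In NOMAD, however, the latent vector must pass through a dense first layer, and the decoder may depend on the operator.

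## 3 Operator learning

### 3.1 Problem setting

Let $x\in[-1,1]^m$ be the sensor values and $y\in[-1,1]^d$ the query. As in Lee et al. (2023), an operator is represented by a function $f(x,y)$ in $\mathcal W=\mathcal W_{r,m+d}$, where $m,d,r$ are positive integers and
$$\mathcal W_{r,d'}=\Big\{g\in C^r([-1,1]^{d'}):\ \sum_{|\gamma|\le r}\|\partial^\gamma g\|_\infty\le1\Big\}.$$

A network with widths $h_0,\dots,h_L$ alternates $L$ affine maps with a continuous activation $\sigma$. Its *depth* is $L$, and its *size* is $\sum_l h_l(h_{l-1}+1)$.

### 3.2 DeepONet and its two trunk conventions

DeepONet computes
$$G(x,y)=\tau_0+\sum_{a=1}^p\beta_a(x)\tau_a(y),$$
with branch net $\beta$, trunk net $\tau$, and a constant $\tau_0$. The formal network class of Lee et al. ends with an affine map. We call this an *affine trunk* and set $\kappa=2$. It is also common to apply $\sigma$ to the outputs. We call this an *activated trunk* and set $\kappa=1$.

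### 3.3 Variant models

NOMAD (Seidman et al., 2022) computes $\tau(e(x),y)$, where $e(x)$ is a latent vector of any dimension. Shift-DeepONet, in the form given in Appendix C.2 of Lee et al., computes
$$\sum_a\beta_a(x)\,\tau_a\big(A(x)y+b(x)\big),\qquad A(x)\in\mathbb R^{w\times d},\quad b(x)\in\mathbb R^w,$$
where $w$ is arbitrary and $\tau$ is a network on $\mathbb R^w$. It contains NOMAD. HyperDeepONet computes $\tau(y;\theta(x))$, where the hypernetwork $\theta$ supplies all parameters.

In each model, $\tau$ is the *target network*. We call the networks that read $x$ *generators*.

## 4 Comparison of the complexities

### 4.1 Notations and definitions

Put
$$n=\epsilon^{-1/r}.$$
Throughout, $\epsilon$ is sufficiently small. Constants in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ may depend on $m,d,r,\sigma$.

An architecture *attains accuracy $\epsilon$* if every $f\in\mathcal W$ is approximated uniformly within $\epsilon$ by some choice of weights and generators. Let $N_\kappa$, $N_{\rm NOMAD}$, $N_{\rm Shift}$, and $N_{\rm Hyper}$ be the least target sizes that attain accuracy $\epsilon$.

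All our lower bounds also hold for the $L^1$ error. Those on the target size allow arbitrary measurable generators and an additive term $\beta_0(x)$. All our upper bounds use $\sigma$-networks as generators.

**Definition 1.** A *spline* is a continuous, nonpolynomial, piecewise polynomial function with finitely many pieces. An activation $\sigma$ is *admissible* if it is locally Lipschitz and ReLU is a locally uniform limit of $\sigma$-networks with one fixed architecture.

Splines, tanh, and the logistic function are admissible (Appendix B.1).

### 4.2 Sharp bounds for the complexity of DeepONet

**Theorem 1 (Complexity of the trunk net).** Let $\kappa\in\{1,2\}$ and $\alpha_\kappa=\min\{\kappa d,\max\{2m,(m+d)/2\}\}$. With no restriction on weights or depth:

(a) For every continuous activation, $N_\kappa\gtrsim n^{\kappa\min(m,d)}$.

(b) For every spline activation, $N_\kappa\gtrsim n^{\alpha_\kappa}$.

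(c) For every admissible activation, $N_\kappa\lesssim n^{\alpha_\kappa}$.

Thus $N_\kappa\asymp n^{\alpha_\kappa}$ for splines. The same order holds for every admissible activation, including tanh, if $\kappa=2$ and $d\le3m$, or if $\kappa=1$ and $d\le m$.

The proof rests on a dichotomy. The ball contains about $n^{m+d}$ independent bits, and a branch coefficient carries only $O(1)$ bits per value of $x$, however deep the trunk is. So either there are about $n^d$ basis functions, or the trunk stores the operator itself. Storage costs $n^{(m+d)/2}$ parameters. The trunk must then also pass $n^m$ bits per query through its last layer, which costs $n^{2m}$. Appendices A and B give the proofs.

For an affine tanh trunk, any Sobolev bound on the branch net can be met by moving a scalar factor into the trunk. Hence that assumption cannot restore the bound $n^d$ when $d>2m$.

The next theorem covers smooth sigmoids in the remaining ranges.

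**Theorem 2 (Smooth sigmoids).** Fix $b>0$, on which the constants may depend. Suppose that a trunk of size $N$ attains accuracy $\epsilon$.

(a) Let $\sigma$ have finite total variation, let the trunk be activated, and let $|\beta_a|\le\epsilon^{-b}$. Then $N\gtrsim\min\{n^d,n^{2m}/\log n\}$, with unrestricted trunk weights.

(b) Let $\sigma=\tanh$, and let the trunk parameters and branch values be at most $\exp(\epsilon^{-b})$ in modulus. Then $N\gtrsim n^{\alpha_\kappa}/\log n$. The networks of Theorem 1(c) satisfy this restriction when $b$ is large enough.

**Theorem 3 (Limited depth).** Let $N_\kappa(L)$ be the least size among trunks of depth at most $L$ that attain accuracy $\epsilon$. For a spline of degree $D$,
$$N_\kappa(L)\gtrsim\min\Big\{n^{\kappa d},\ n^{\alpha_\kappa}+\frac{n^{m+d}}{L\log n+L^2\log D}\Big\}.$$
For an admissible activation and $L\ge C\log n$, with $C$ a sufficiently large constant,
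$$N_\kappa(L)\lesssim\min\{n^{\kappa d},\ n^{\alpha_\kappa}+n^{m+d}/L\}.$$

For ReLU, these bounds agree within a factor $\log n$. For splines at bounded depth, the lower bound $n^d$ holds for all $m,d$.

**Theorem 4 (Total complexity).** For a spline activation, the least combined size of branch and trunk has order
$$n^{\max\{2\min(m,d),\,(m+d)/2\}}.$$
The upper bound holds for every admissible activation.

### 4.3 Variants of DeepONet and HyperDeepONet

**Theorem 5 (Complexity of the variants).** For a spline activation,
$$N_{\rm NOMAD}\asymp N_{\rm Shift}\asymp n^{\min\{2d/3,\,(m+d)/2\}},\qquad N_{\rm Hyper}\asymp n^{d/2}.$$
The upper bounds hold for every admissible activation.

A network of size $N$ can extract about $N$ bits from each real number it receives. A hypernetwork supplies $N$ numbers, whereas a dense first layer passes only about $\sqrt N$. This gives the conditions $N^2\gtrsim n^d$ and $N^{3/2}\gtrsim n^d$, unless the decoder stores the whole operator. The proof is in Appendix C.

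| Model | $d\le m$ | $m\le d\le2m$ | $2m\le d\le3m$ | $d\ge3m$ |
|---|---|---|---|---|
| DeepONet, affine trunk | $2d$ | $2m$ | $2m$ | $(m+d)/2$ |
| DeepONet, activated trunk | $d$ | $d$ | $2m$ | $(m+d)/2$ |
| NOMAD, Shift-DeepONet | $2d/3$ | $2d/3$ | $2d/3$ | $(m+d)/2$ |
| HyperDeepONet | $d/2$ | $d/2$ | $d/2$ | $d/2$ |

*Table 1: The exponent $\alpha$ in the optimal target size $\Theta(\epsilon^{-\alpha/r})$ for spline activations.*

For tanh and $m\ge d$, we likewise obtain $N_2\asymp n^{2d}$, $N_1\asymp n^d$, and $N_{\rm Hyper}\lesssim n^{d/2}$, without further assumptions.

## 5 Conclusion and discussion

We have determined the optimal target sizes of DeepONet and three variants for spline activations. HyperDeepONet has the smallest exponent in every dimension. Its advantage over DeepONet persists for sparse architectures (Appendix B.3).

The results concern representation in exact arithmetic, and the deep constructions use weights of very high precision. For tanh with completely unrestricted weights, we have not determined the trunk order outside the ranges listed after Theorem 1. Some condition on the activation is needed for Theorem 1(b). For the activation of Maiorov and Pinkus (1999), networks of one fixed size are dense in $C([-1,1]^d)$, so $O(n^m)$ parallel copies give an affine trunk of size $O(n^{2m})$.

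## References

- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.*, 1998.
- S. Basu, A. Rizzie. Multi-degree bounds on the Betti numbers of real varieties and semi-algebraic sets and applications. *Discrete Comput. Geom.*, 2018.
- D. Dũng, V. Temlyakov, T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.
- T. Galanti, L. Wolf. On the modularity of hypernetworks. *NeurIPS*, 2020.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 1995.
- M. Griebel, H. Harbrecht. Analysis of tensor approximation schemes for continuous functions. arXiv:1903.04234, 2019.
- A. Kolmogorov, V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
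- S. Lanthaler, S. Mishra, G. Karniadakis. Error estimates for DeepONets. *Trans. Math. Appl.*, 2022.
- S. Lanthaler, R. Molinaro, P. Hadorn, S. Mishra. Nonlinear reconstruction for operator learning of PDEs with discontinuities. *ICLR*, 2023.
- S. Lanthaler, A. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.
- J. Y. Lee, S. W. Cho, H. J. Hwang. HyperDeepONet. *ICLR*, 2023; arXiv:2312.15949.
- R. Liu, J. Shen. Uniform approximation for operator learning on compact sets. arXiv:2610.11709, 2026.
- L. Lu, P. Jin, G. Pang, Z. Zhang, G. Karniadakis. Learning nonlinear operators via DeepONet. *Nat. Mach. Intell.*, 2021.
- V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 1999.
- A. Mukherjee, A. Roy. Size lowerbounds for deep operator networks. *TMLR*, 2024.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numer.*, 1999.
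- R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
- J. Seidman, G. Kissas, P. Perdikaris, G. Pappas. NOMAD: Nonlinear manifold decoders for operator learning. *NeurIPS*, 2022.
- J. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*, 2023.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Netw.*, 2017.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.
- D. Yarotsky, A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. *NeurIPS*, 2020.
- S. Zhang. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157, 2026.
- S. Zhang, J. Lu, H. Zhao. Deep network approximation: Beyond ReLU to diverse activation functions. *JMLR*, 2024.

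## A Lower bounds for DeepONet

### A.1 Counting lemmas

We use the following bound (Warren, 1968; Pollack and Roy, 1993). Take $Q$ real polynomials of degree at most $\Delta\ge1$ in $V$ variables. The number of their sign vectors in $\{-,0,+\}^Q$, and the number of connected components of the set where none vanishes, are both at most
$$\big(C_0\Delta(1+Q/V)\big)^V, \tag{1}$$
where $C_0\ge1$ is an absolute constant.

The *pattern* of a real matrix $(G_{ij})$ is $(\mathbf 1[G_{ij}>0])$. A family of $P\times M$ matrices is *rich* if it has at least $e^{PM/16}$ patterns.

**Lemma 1.** Suppose that a class of measurable functions approximates every $f\in\mathcal W$ with mean absolute error at most $\epsilon$. There are $k\asymp n$, $P=k^m$ points $x_i$, and $M=k^d$ points $y_j$ such that the matrices $(G(x_i,y_j))$ of the class form a rich family.

*Proof.* Fix $\phi\in C_c^\infty((0,1)^{m+d})$ equal to $1$ on $B=[1/4,3/4]^{m+d}$. For signs $S_\nu$ indexed by $\nu\in\{0,\dots,k-1\}^{m+d}$, put
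$$f_S(z)=c_1k^{-r}\sum_\nu S_\nu\,\phi\big(k(z+1)/2-\nu\big).$$
The supports are disjoint, so $f_S\in\mathcal W$ for a small constant $c_1$. Choose an approximant $G_S$.

For $t\in B$, the points $2(\nu+t)/k-1$ form a product grid. Let $E(S,t)$ be the fraction of these points at which the patterns of $f_S$ and $G_S$ differ. Each such point has error at least $c_1k^{-r}$, so
$$c_1k^{-r}\int_BE(S,t)\,dt\le\epsilon.$$
For $k=\lfloor c_2n\rfloor$ with $c_2$ small, the mean of $E$ over $S$ and $t\in B$ is at most $1/8$. Hence, for some $t$, at least half of the arrays $S$ satisfy $E(S,t)\le1/4$.

By Hoeffding's inequality, one pattern is this close to at most $2^{PM}e^{-PM/8}$ arrays. There are therefore at least $\frac12e^{PM/8}\ge e^{PM/16}$ patterns. ∎

The next lemma shows that the linear branch coefficients gain nothing from the degree of the trunk. Bounds that distinguish degrees in blocks of variables are known (Basu and Rizzie, 2018). We derive the form we need from (1).

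**Lemma 2.** There is an absolute constant $\eta>0$ with the following property. Suppose that the matrices
$$G_{ij}=\sum_{a=1}^{\rho}\beta_{ia}T_{ija}(\theta),\qquad\beta\in\mathbb R^{P\times\rho},\quad\theta\in\mathbb R^V,$$
form a rich family. Suppose that $\mathbb R^V$ splits into $\Pi$ sets, on each of which all $T_{ija}$ agree with polynomials of degree at most $\Delta\ge1$. Then
$$\rho\ge\eta M\qquad\text{or}\qquad\log\Pi+V\log(2\Delta)\ge\eta PM.$$

*Proof.* Put $Q=PM$ and $V'=P\rho$. Fix one of the $\Pi$ sets and its polynomials, and choose one witness $(\theta,\beta)$ for each pattern arising there. After subtracting a small positive constant from every $G_{ij}$, the witnesses give distinct sign vectors without zeros.

Let $R$ exceed all $|\beta_{ia}|$ among the witnesses. Let $\pi$ be $R$ times the Chebyshev polynomial of degree $\Delta$. Every number in $(-R,R)$ has a preimage in each of the $\Delta$ components of $\{\pi'\ne0\}$.

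Substitute $\beta_{ia}=\pi(t_{ia})$ and adjoin the polynomials $\pi'(t_{ia})$. This gives $Q+V'$ polynomials of degree at most $2\Delta$. Each witness has $\Delta^{V'}$ lifts, and all lifts of all witnesses lie in different components of the nonvanishing set. By (1), the total number of patterns is at most
$$\Pi\,\Delta^V\Big(2C_0\Big(2+\frac Q{V+V'}\Big)\Big)^{V+V'}.$$

If both alternatives fail, then $V+V'\le3\eta Q$. Since $v\log(2C_0(2+Q/v))$ increases with $v$, the logarithm of this bound is at most
$$\eta Q+3\eta Q\log\big(2C_0(2+1/(3\eta))\big).$$
For small $\eta$, this is less than $Q/16$, a contradiction. ∎

Say that $\sigma$ has *type $(K,D)$*, with $D\ge1$, if it is a polynomial of degree at most $D$ on each of $K$ intervals partitioning $\mathbb R$. Continuity is not required here. Put $\lambda=\log(2KD)$.

**Lemma 3.** Let $\sigma$ have type $(K,D)$. Consider $R$ evaluations of an architecture of size $N$ and depth $L$, in which all inputs, weights, and biases are affine functions of $\theta\in\mathbb R^V$. There is a partition of $\mathbb R^V$ into $\Pi$ sets, on each of which the values of all units are polynomials of degree at most $\Delta$, such that
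$$\log\Pi+V\log(2\Delta)\le CV\min\{N\lambda+\log R,\ L\log(2RNK)+L^2\log D\}.$$
The constant $C$ is absolute.

*Proof.* There are at most $N$ units, and $L\le N$. Once a piece of $\sigma$ is assigned to each unit, all values and preactivations have degree at most $\Delta=(L+1)D^L$.

List the polynomials "preactivation minus breakpoint" for all evaluations, assignments, units, and breakpoints. Their signs determine the true assignments, by induction over the layers. Thus (1) gives $\Pi\le(C_0\Delta(1+RNK^{N+1}))^V$.

Alternatively, refine the partition one layer at a time. Each existing set is split by at most $RNK$ polynomials, so $\Pi\le(C_0\Delta(1+RNK))^{VL}$. Taking logarithms proves both bounds. ∎

### A.2 Proof of the lower bounds in Theorems 1 and 3

Fix a trunk of size $N$ that attains accuracy $\epsilon$, and take the grid of Lemma 1. Let $h$ be the input dimension of its last layer, so that $N\ge p(h+1)$.

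**Step 1: rank.** Suppose that all matrices of a rich family have rank at most $\rho$. Apply Lemma 2 with free variables $T_{ija}=\theta_{ja}$, so that $V=M\rho$ and $\Pi=\Delta=1$. This gives
$$\rho\ge\eta\min(P,M). \tag{2}$$
An activated trunk gives rank at most $p+1$. An affine trunk gives rank at most $\min(p,h)+1\le\sqrt N+1$. This proves Theorem 1(a).

For the remaining bounds, we may assume $N<cn^{\kappa d}$ with $c$ small. Step 1 then forces $m<d$ and $N\gtrsim n^{\kappa m}$. In particular, $N\ge\log n$.

**Step 2: storage.** Let $\sigma$ have type $(K,D)$. The model is a linear combination of fewer than $\eta M$ trunk features, including the constant. For an affine trunk with $h<p$, we use the inputs of the last layer as the features.

Apply Lemmas 2 and 3, with the trunk parameters as $\theta$ and $R=M$. They give
$$N^2\lambda\gtrsim n^{m+d},\qquad N\big(L\log(nK)+L^2\log D\big)\gtrsim n^{m+d}. \tag{3}$$

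**Step 3: the last layer.** Let the trunk be activated. In this step only its last activation needs to have type $(K,D)$. We have
$$G_{ij}=\beta_{i0}+\sum_{a=1}^p\beta_{ia}\,\sigma(w_a\cdot z_j+b_a),\qquad z_j\in\mathbb R^h.$$
Treat all $z_j,w_a,b_a$ as free variables, and put $g=h+1$. Since $p<M$, we may pad their number to $V=2Mg$.

The pieces in use are determined by at most $MpK$ quadratic polynomials. Hence we may take $\Pi\le(2C_0(1+Kp/g))^V$ and $\Delta=2D$. Since $p+1<\eta M$, Lemma 2 gives
$$g\log\big(8C_0D(1+Kp/g)\big)\ge\eta P/2.$$
Using $\log(1+Kp/g)\le\log K+\sqrt{p/g}$, we obtain
$$g\lambda+\sqrt{pg}\gtrsim P.$$
Thus $pg\gtrsim P^2$ or $g\gtrsim P/\lambda$. By (2), $p\gtrsim P$. In both cases,
$$N\ge pg\gtrsim n^{2m}/\lambda. \tag{4}$$

The constants in (3) and (4) do not depend on $K$ or $D$. For a fixed spline, $\lambda$ is constant. Combining (3) with (4) for $\kappa=1$, or with Step 1 for $\kappa=2$, proves Theorem 1(b) and the lower bound of Theorem 3. ∎

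### A.3 Proof of the lower bounds in Theorems 2 and 4

For Theorem 2, again assume $N<cn^{\kappa d}$.

In part (a), $\sigma$ is uniformly within $\delta$ of a step function with $O(1/\delta)$ pieces. Substitute this function in the last layer only, with $\delta=\epsilon^{b+1}/p$. The model changes by at most $\epsilon$. Now (4), at accuracy $2\epsilon$ and with $\lambda=O(\log n)$, proves the claim.

In part (b), use that tanh is bounded and holomorphic on $|\operatorname{Im}z|\le1$. Take its Taylor polynomials of degree $D$ at the midpoints of the unit intervals in $[-D,D]$, and the constants $\pm1$ outside. This function has type $(2D+2,D)$ and uniform error $\delta=O(2^{-D})$.

Put $B=\exp(\epsilon^{-b})$. Since tanh is $1$-Lipschitz, substituting in every layer produces errors $E_{l+1}\le\delta+NBE_l$. The model therefore changes by at most $\delta(2NB)^{N+2}$. This is at most $\epsilon$ for some $D=n^{O(1)}$. Thus $\lambda=O(\log n)$, and Steps 1–3 give the claim.

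For Theorem 4, let $N$ be the combined size. The branch net ends with an affine layer, so (2), applied as in Step 1, gives $N\gtrsim n^{2\min(m,d)}$. Next, let $\theta$ contain all parameters, and take the common refinement of the partitions that Lemma 3 gives for branch and trunk. Lemma 2 with $\rho=1$ and $T_{ij1}=G(x_i,y_j)$ gives $N(N+\log n)\gtrsim n^{m+d}$. ∎

## B Upper bounds for DeepONet

### B.1 Building blocks

**Cost and change of activation.** Define the *cost* of a network as $\sum_{l=0}^Lh_l^2$. The size is at most twice the cost, and costs are subadditive under composition. Carrying $O(1)$ extra numbers, or running $O(1)$ copies of one architecture in parallel, changes the cost by a constant factor.

If $\sigma$ is admissible, replace each ReLU by the network in Definition 1. This approximates any ReLU network arbitrarily well on a compact set, and multiplies cost and depth by constants. Such replacements are discussed by Siegel (2023) and Zhang et al. (2024).

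For tanh, second differences approximate $t^2$, and hence products. Also $t(1+\tanh At)/2\to t_+$ uniformly as $A\to\infty$. So tanh and the logistic function are admissible.

For a spline, choose a breakpoint $t_0$ and the least $q\ge1$ for which the one-sided derivatives of order $q$ differ. Near $t_0$, the function $g=\sigma^{(q-1)}$ is a uniform limit of divided differences of $\sigma$. Moreover,
$$\frac{g(t_0+\xi t)-g(t_0)}{\xi}\longrightarrow at+a't_+\quad(\xi\downarrow0),\qquad a'\ne0.$$
A difference quotient at a point where $\sigma'\ne0$ removes the linear term. So splines are admissible.

**Elementary ReLU networks.** Let $\operatorname{clip}$ denote truncation to $[0,1]$. We use three operations.

- *Gating.* Let $\zeta$ be piecewise linear with nodes $(-2,0),(-1,-1),(1,1),(2,0)$, and zero outside $[-2,2]$. Put $\Gamma(u,t)=\zeta(4t+u)-\zeta(4t)$, which needs eight ReLUs. For $|u|\le1$ and $t\in\mathbb Z$, we have $\Gamma(u,t)=u\,\mathbf 1[t=0]$. Also $\Gamma(0,t)=0$ for all real $t$.
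- *Reading bits.* A *word* of length $\ell$ is a number $w=\sum_{t=1}^\ell b_t2^{-t}$ with $b_t\in\{0,1\}$. Its first bit is $\operatorname{clip}(2^\ell w-2^{\ell-1}+1)$. Thus constant width and depth $O(\ell)$ suffice to read its bits in order and accumulate $O(1)$ linear combinations of them. The same applies to integers with $\ell$ bits.
- *Multiplication.* Constant width and depth $O(\log(1/\delta))$ suffice to approximate the product on $[-1,1]^2$ within $\delta$ (Yarotsky, 2017, Proposition 3; see also Siegel, 2023, Section 2).

**Local expansions.** Let $k\asymp n$ be a power of $8$, large enough that the errors $O(k^{-r})$ below are at most $\epsilon/4$. Rescale every coordinate from $[-1,1]$ to $[0,k-1]$. In any dimension $d'$, for nodes $j\in\{0,\dots,k-1\}^{d'}$ and $|\gamma|<r$, put
$$\varphi_{j,\gamma}(z)=(z-j)^\gamma\prod_a(1-|z_a-j_a|)_+.$$
This function is supported in the cube $Q_j=\{\|z-j\|_\infty\le1\}$. The *color* of $j$ is its residue $s\in\{0,1,2\}^{d'}$ modulo $3$. Cubes of the same color are disjoint. The *label* of $j$ is $\sum_aj_ak^{a-1}$.

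**Lemma 4.** Let $g\in\mathcal W_{r,d'}$, in the rescaled variables. Let $c_j$ be the vector of Taylor coefficients $\partial^\gamma g(j)/\gamma!$, $|\gamma|<r$, rounded toward zero to multiples of $k^{-r}$. Then $|c_{j,\gamma}|\le1$ and
$$\Big\|g-\sum_{j,\gamma}c_{j,\gamma}\varphi_{j,\gamma}\Big\|_\infty\lesssim k^{-r}.$$
For neighboring nodes $j$ and $j+e$,
$$c_{j+e}=S_ec_j+k^{-r}v, \tag{5}$$
where $S_e$ is a fixed matrix and $v$ is an integer vector with $\|v\|_\infty=O(1)$. Along a fixed path of $T$ nodes, the vectors $c_j$ are fixed linear functions of $O(T+\log k)$ bits, with coefficients bounded by $k^{O(1)}$.

*Proof.* Derivatives of order $t\le r$ are bounded by $(2/(k-1))^t$, and the functions $\varphi_{j,0}$ form a partition of unity. Taylor's theorem gives the approximation bound.

Let $S_e$ re-expand a polynomial of degree less than $r$ about $e$. Taylor's theorem, applied to each derivative of $g$, gives $c_{j+e}-S_ec_j=O(k^{-r})$. Since $S_e$ has integer entries, (5) follows.

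Write each signed integer as a difference of two binary integers. The first vector on the path needs $O(\log k)$ bits, and each later step needs $O(1)$ bits. Products of the $S_e$ along the path re-expand about vectors of length $O(k)$, so their entries are $k^{O(1)}$. ∎

**Lemma 5.** Fix a color $s$ and $\delta=k^{-C}$, with $C$ constant. A ReLU network of constant width and depth $O(\log k)$ computes functions $I_s$ and $u_{s,\gamma}\in[-1,1]$ with the following properties. On each $Q_j$ of color $s$, $I_s$ is the label of $j$, and $|u_{s,\gamma}-\varphi_{j,\gamma}|\le\delta$. Outside these cubes, $u_{s,\gamma}=0$.

*Proof.* Write $k=2^t$ and $j_a=s_a+3q$, with $0\le q<2^t$. On $Q_j$, the leading bit of $q$ equals $\operatorname{clip}(z_a-s_a-3\cdot2^{t-1}+2)$. Subtract $3\cdot2^{t-1}$ times this bit and repeat. This computes $j$ and its label on $Q_j$.

The sawtooth $\operatorname{dist}(z_a,s_a+3\mathbb Z)$ is computed exactly by $O(\log k)$ compositions of a tent map. Put $H_a=(1-\operatorname{dist}(z_a,s_a+3\mathbb Z))_+$. Approximate the product $(z-j)^\gamma\prod_aH_a$, and truncate the result to $[-\min_aH_a,\min_aH_a]$. On $Q_j$, truncation cannot increase the error. Outside the cubes, it gives zero. ∎

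**Lemma 6.** For positive integers $M,P,\ell$, one ReLU architecture of cost
$$O(MP/\ell+\ell+P^2+\log M)$$
and depth $O(\ell+\log M)$ can realize every map $\{0,\dots,M-1\}\to\{0,1\}^P$.

*Proof.* Round $M,P,\ell$ up to powers of two.

First, a table of $A$ vectors in $[0,1]^q$ can be evaluated at cost $O(Aq+q^2)$ and depth $O(\log 2A)$. Choose a power of two $A'\asymp\max\{1,\sqrt{A/q}\}$, and read the bits of the address to write it as $i_1A'+i_2$. One layer of $O(A/A'+1)$ ReLUs interpolates, as functions of $i_1$, the $A'q$ entries with that quotient. A layer of gates then selects $i_2$. Both widths are $O(\sqrt{Aq}+q)$.

If $\ell\ge P$, concatenate the rows of the given map into $\lceil MP/\ell\rceil$ words of length $\ell$. Split the address into a word number and a row position, and look up the word. Read its rows one after another, and retain the required row with a gate. The result is one word of length $P$.

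If $\ell<P$, cut each row into $P/\ell$ words, and look them up together.

It remains to unpack the row. Given $w$ words of length $P/w$, we split each into two halves using width $O(w)$ and depth $O(P/w)$. This round costs $O(Pw)$. Summing over the powers of two $w\le P$ gives cost $O(P^2)$. The total depth of the rounds is $O(\min(P,\ell))$. ∎

**Lemma 7.** For each integer $\ell\ge1$, every $f\in\mathcal W$ is uniformly within $O(k^{-r})$ of $\langle\beta(x),\tau(y)\rangle$, where $\beta$ and $\tau$ are ReLU networks with fixed architectures such that:

- $\beta$ has cost $O(k^{2m})$ and depth $O(\log k)$;
- $\tau$ has cost $O(k^{m+d}/\ell+\ell+k^{2m})$ and depth $O(\ell+\log k)$;
- the output layers and last hidden layers of both have width $O(k^m)$.

The same holds with the roles of $x$ and $y$ exchanged.

*Proof.* Apply Lemma 4 in dimension $m+d$, and set the coefficients of total order at least $r$ to zero. The approximant factors as
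$$\sum_{i,\gamma}\varphi_{i,\gamma}(x)\,t_{i,\gamma}(y),\qquad t_{i,\gamma}=\sum_{j,\gamma'}c_{(i,j),(\gamma,\gamma')}\varphi_{j,\gamma'}.$$
For a node $i$ of color $s$, put
$$\beta_{i,\gamma}(x)=\Gamma\big(u_{s,\gamma}(x),\,I_s(x)-\operatorname{label}(i)\big).$$
This is within $\delta$ of $\varphi_{i,\gamma}$, and $\beta$ has the stated cost.

Fix one path through all $x$-nodes. For each $y$-node $j$, Lemma 4 encodes all the vectors $c_{(i,j)}$ by a string $b(j)$ of $O(k^m)$ bits. The linear decoding map does not depend on $j$. Hence every $t_{i,\gamma}$ is a linear combination, with coefficients $k^{O(1)}$, of the $O(k^m)$ functions
$$\sum_{j\text{ of color }s}b_a(j)\,\varphi_{j,\gamma'}(y). \tag{6}$$

For each color, feed $I_s(y)$ into the network of Lemma 6 for the table $b$, and call its outputs $\tilde b_a(y)$. Then $\Gamma(u_{s,\gamma'}(y),\tilde b_a(y)-1)$ is within $\delta$ of (6) on the cubes of color $s$. Elsewhere both functions vanish. Let the output layer of $\tau$ form the required linear combinations. Taking $\delta=k^{-C}$ with $C$ large completes the proof. ∎

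### B.2 Proof of the upper bounds in Theorems 1–4

Take $\ell\asymp k^{(m+d)/2}$ in Lemma 7 and replace ReLU by $\sigma$. The trunk has size $O(n^{2m}+n^{(m+d)/2})$, and the branch has size $O(n^{2m})$. With the roles exchanged, the trunk has size $O(n^{2d})$, and the branch has size $O(n^{2d}+n^{(m+d)/2})$.

To obtain an activated trunk, add one constant unit to its last hidden layer and move its final affine map into the branch. By the width bounds in Lemma 7, the orders of both sizes are unchanged. This proves Theorem 4 and the case $\kappa=2$ of Theorem 1(c).

It remains to construct an activated trunk of size $O(M)$, where $M=k^d$. We claim that there are $M$ pairs $(w_a,b_a)$ for which the matrix
$$\big(\sigma'(w_ai+b_a)\big)_{0\le a,i<M} \tag{7}$$
is defined and invertible. The argument follows the interpolation theorem in Pinkus (1999).

If the claim failed, some $\mu\ne0$ would satisfy $\sum_i\mu_i\sigma'(wi+b)=0$ for every $w$ and almost every $b$. Convolve in $b$ with a test function, and differentiate $q$ times at $w=0$. An admissible activation is not a polynomial, so this gives $\sum_i\mu_ii^q=0$ for every $q\ge0$. The Vandermonde determinant then forces $\mu=0$.

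After the constant-width networks of Lemma 5, place the $O(M)$ units
$$\sigma(w_aI_s+b_a+\xi u_{s,\gamma}),\qquad\sigma(w_aI_s+b_a).$$
This layer has $O(M)$ parameters. As $\xi\to0$, the difference of each pair divided by $\xi$ converges uniformly to $u_{s,\gamma}\sigma'(w_aI_s+b_a)$ on the cubes of color $s$. Elsewhere it is zero.

Inverting (7), we approximate every $\varphi_{j,\gamma}$ within $2\delta$ by a linear combination of these units. Now replace the earlier ReLUs by sufficiently accurate $\sigma$-networks. Use this trunk in the exchanged version of Lemma 7, and absorb the linear combinations into the branch. This completes Theorem 1(c).

Both trunks of size $O(n^{\kappa d})$ have depth $O(\log n)$. Choosing $\ell$ to be a small constant multiple of $\min\{L,k^{(m+d)/2}\}$ in the other construction proves the upper bound of Theorem 3.

Finally, consider the weight restriction in Theorem 2(b). The ReLU networks above have size $k^{O(1)}$ and weights at most $2^{k^{O(1)}}$. It therefore suffices to approximate each ReLU on $[-R,R]$ within $1/R$, for some $R=2^{k^{O(1)}}$. The tanh construction in B.1 does this with weights polynomial in $R$. In (7), the choice $(w_a,b_a)=(3,-3a)$ gives a diagonally dominant matrix with bounded inverse, and $\xi=k^{-O(1)}$ suffices. All weights and branch values are thus at most $\exp(\epsilon^{-b})$ for a fixed $b$. ∎

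### B.3 Sparse architectures

Suppose that only the entries in a prescribed sparsity pattern are counted. For splines, the optimal trunk size is then $\Theta(n^{\min\{d,(m+d)/2\}})$, which still exceeds $n^{d/2}$ by a power of $n$.

For the lower bound, there are at most $N$ variables and at most $N$ nonconstant units. So either $N\gtrsim n^d$, or Step 2 of A.2 applies.

For the upper bound, the exchanged trunk in Lemma 7 has $O(k^d)$ entries. When $m<d$, use the other trunk and move its last linear map into the branch. Each unpacking round in Lemma 6 has $O(k^m)$ entries. The total is $O(k^{(m+d)/2}+k^m\log k)=O(k^{(m+d)/2})$.

## C Complexity of the variants: proof of Theorem 5

### C.1 Lower bounds

Take the grid of Lemma 1 and a target network of size $N$.

For HyperDeepONet, treat the parameter vectors at the $P$ points $x_i$ as $V=PN$ free variables. Lemmas 2 and 3, with $\rho=2$ and $R=PM$, give $PN(N+\log n)\gtrsim PM$. Hence $N\gtrsim n^{d/2}$.

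For Shift-DeepONet, let the first weight matrix have shape $h\times w$. If $h<w$, absorb it into $A(x)$ and $b(x)$, and replace it by the identity. We may therefore assume $w\le\sqrt N$. The trunk parameters and all the values $A(x_i),b(x_i)$ then comprise
$$V\le N+(d+1)P\sqrt N$$
variables. By Lemmas 2 and 3, either $N+1\ge\eta M$, or
$$(N+P\sqrt N)(N+\log n)\gtrsim PM.$$
For large $n$, the latter inequality excludes $N<\log n$. It therefore gives $N^2\gtrsim PM$ or $N^{3/2}\gtrsim M$. This proves the bound for Shift-DeepONet and its special case NOMAD. ∎

### C.2 Upper bounds

We use Theorem 1 of Siegel (2023) in the following form: ReLU networks of width $25d'+31$ and depth $L$ approximate $\mathcal W_{r,d'}$ uniformly within $O(L^{-2r/d'})$.

With $d'=m+d$ and $e(x)=x$, this gives a NOMAD decoder of size $O(n^{(m+d)/2})$. With $d'=d$, it gives one $\sigma$-architecture of cost $O(n^{d/2})$ that approximates every slice $f(x,\cdot)$. We next build a small NOMAD decoder for the slices, and then make both constructions continuous in $x$.

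**A decoder for the slices.** Divide the $y$-nodes into $B=k^{d/3}$ boxes of side $k^{2/3}$, and use translates of one path to traverse the boxes. By Lemma 4, a slice is encoded by $B$ words $w_q$, each of length $O(k^{2d/3})$. These words are the latent inputs.

Fix a color $s$. On the cubes $Q_j$ of that color, the index of the box containing $j$ is a sum of $d$ univariate piecewise linear functions, each with $O(k^{1/3})$ pieces. One layer computes this index, and a layer of gates selects the corresponding word. Including the carried words, these layers cost $O(B^2)$.

The remaining layers have constant width. They compute $I_s$ and $u_{s,\gamma}$ by Lemma 5, and obtain the position of $j$ in its box from the bits of $I_s$. They then read the selected word and run recurrence (5) along the path. At each step, a gate retains the current coefficient vector exactly when the current node is $j$.

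Truncate the retained coefficients to $[-1,1]$, multiply them approximately by $u_{s,\gamma}$, and sum over $\gamma$ and $s$. Outside the cubes of color $s$, we have $u_{s,\gamma}=0$, so that color contributes $O(\delta)$. This gives a fixed network $\Psi(w,y)$ of cost
$$O(B^2+k^{2d/3}+\log k)=O(n^{2d/3})$$
that approximates every slice within $\epsilon/4$ for a suitable $w$.

**Continuous dependence on $x$.** Let $\Psi(w,y)$ be either this decoder, or the $\sigma$-architecture of cost $O(n^{d/2})$ with parameter vector $w$ and accuracy $\epsilon/4$.

Take a grid in $x$ with product hat functions $\chi_i$, so fine that $\|f(x,\cdot)-f(x_i,\cdot)\|_\infty\le\epsilon/4$ on $\operatorname{supp}\chi_i$. Choose $w_i$ for the slice at $x_i$. Supports of the same color are disjoint compact sets. By the Tietze extension theorem, there is a continuous map $w^s$ equal to $w_i$ on $\operatorname{supp}\chi_i$ for every $i$ of color $s$.

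Put $\omega_s=\sum_{i\text{ of color }s}\chi_i$. Then
$$\sum_s\omega_s(x)\,\Psi(w^s(x),y)=\sum_i\chi_i(x)\,\Psi(w_i,y)$$
is within $\epsilon/2$ of $f$, and it uses only $3^m$ copies of $\Psi$.

For HyperDeepONet, absorb $\omega_s(x)$ into the output weights and bias. For NOMAD, supply $\omega_s(x)$ as an extra latent coordinate. Truncate each copy of $\Psi$ to $[-1,1]$, which does not increase its error, and multiply approximately at cost $O(\log n)$. Then replace ReLU by $\sigma$ on a compact set containing all inputs.

In both models the generator is now continuous. Networks with a continuous nonpolynomial activation approximate continuous maps uniformly on compact sets (Pinkus, 1999, Theorem 3.1). By uniform continuity of the target network, we may replace the generator by a $\sigma$-network and keep the total error at most $\epsilon$. This proves the upper bounds for HyperDeepONet and NOMAD, and hence for Shift-DeepONet. ∎
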